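# The Sample Complexity of Mode Clustering in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mode clustering groups points by the mode of the density to which they flow. We determine how many observations it needs in dimension $d$ when each cluster lies under a density that has a Lipschitz score and satisfies a log-Sobolev inequality. No parametric form, convexity or separation of means is assumed. At noise level $\epsilon$ the answer is $d^{\Theta(\sqrt{d/\log(1/\epsilon)})}$. Below this size every method does about as badly as guessing. Above it the minimax risk is $\epsilon^{\Theta(1)}$, and it stays there until the sample size is exponential. Thus polynomially many observations suffice exactly when the noise is exponentially small. For mixtures with as many modes as components, this is automatic once the cluster cores carry mass. Without a low noise condition, exponentially many observations are necessary.

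## 1. Introduction

In mode clustering, two points belong to the same cluster when gradient ascent on the density takes them to the same mode. Azizyan, Chen, Singh and Wasserman (2015) argued that these clusters can be found in high dimensions even though the density cannot be estimated. They proposed that the risk is exponentially small over the high density *cores* of the clusters, and small everywhere under a low noise condition. Their proofs, however, estimate the density and two derivatives uniformly, using a kernel with a small bandwidth $h$. This requires $nh^{d+4}$ to be large, so the bounds take effect only when $n$ is exponential in $d$.

Here we ask how large $n$ really has to be. We consider a nonparametric model in which each cluster lies under a smooth envelope with no bottleneck. The noise level $\epsilon$ bounds the mass that an envelope leaks out of its cluster. Fix the other parameters of the model and let $e^{-cd}\le\epsilon\le c$. We show that the minimax pairwise risk $R_n^*$ satisfies

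$$
\begin{aligned}
R_n^*&\ge 0.49 &&\text{if } n\le d^{\,c\sqrt{d/\log(1/\epsilon)}},\\
\epsilon^{C}\le R_n^*&\le \epsilon^{c} &&\text{if } d^{\,C\sqrt{d/\log(1/\epsilon)}}\le n\le e^{cd}.
\end{aligned}
$$

We also prove a zero–one law for the cores. If a core holds even an $e^{-cd}$ fraction of a mixture component, then its cluster holds all but an exponentially small fraction of that component. For mixtures with as many modes as components, heavy cores therefore give risk $e^{-cd}$ from polynomially many observations. Estimating the density in our model takes at least $d^{c\sqrt d}$ observations, however small the noise.

When the noise is not low, the comparison is reversed. There are bimodal densities, all within $e^{-cd}$ of one known Gaussian in total variation, whose clusters cannot be found from $e^{cd}$ observations.

These results concern sample size. Our estimator searches a very large finite set, and we make no claim that mean shift, or any fast algorithm, matches it.

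*Outline.* Section 2 defines the model and Section 3 constructs the estimator. Section 4.1 bounds its risk under low noise, and Section 4.2 treats the cores. Section 5 gives the lower bounds. Section 6 lists some open questions.

*Related Work.* In fixed dimension, Arias-Castro, Mason and Pelletier (2016) analyze the estimated gradient lines, and Chen, Genovese and Wasserman (2017) bound the Rand index. Casa, Chacón and Menardi (2020) find the asymptotic risk on the line. The use of a low noise condition follows the classification literature (Audibert and Tsybakov, 2007). Guarantees for non-Gaussian mixtures in high dimensions usually assume separated means (Li and Liu, 2022; Diakonikolas et al., 2023). Boedihardjo and Xie (2026) separate log-concave components whose means or covariances differ.

The closest quantitative work is *Learning a Distribution Can Be Exponentially Easier Than Learning Its Score* (2026). It shows that, under a curvature bound, estimation in total variation takes $\exp(\Theta(\sqrt d\log d))$ observations, and it traces this to perturbations of a Gaussian of a given degree. The same trade-off between degree and divergence underlies our Theorems 5 and 11. We cluster at sample sizes where the fitted densities may be almost singular to the true ones, and our lower bounds must control the gradient flow. See Bizeul and Klartag (2025) for related entropy bounds in regression.

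Several tools are borrowed. Lemma 3 uses Wang's method for counting eigenvalues; see Milman (2018). The chain in Theorem 5 is the proximal sampler (Lee, Shen and Tian, 2021; Chen, Chewi, Salim and Wibisono, 2022). Its discretization error cancels as in analyses of diffusion samplers (Beyler and Bach, 2025). Our selection rule is a variant of that of Yatracos (1985). The expansion in Lemma 10 is familiar from spin glasses (Subag, 2017).

*Notation:* Densities $p,f,q$ have laws $P,F,Q$. The standard Gaussian density is $\phi$ and its law is $\Phi$. We write $|x|$ for the Euclidean norm and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$ for a random vector $Y$. The quadratic Wasserstein distance is $W_2$, and
$$
\mathrm{KL}(g\|f)=\int g\log\frac gf,\qquad \mathcal I(g\|f)=\int g\Big|\nabla\log\frac gf\Big|^2,\qquad B(f,g)=-\log\int\sqrt{fg}.
$$
Always $d\ge2$. The positive constants $c$ and $C$ may change from line to line. They depend only on the number $\kappa$ of Section 2.2, and so does the meaning of "large $d$".

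## 2. Mode Clustering and Well-Conditioned Clusters

### 2.1 Clusters

Let $p$ be a Morse density on $\mathbb R^d$, meaning that its Hessian is non-singular at every critical point. Suppose it has finitely many modes $m_1,\dots,m_K$. The *cluster* $\mathcal C_j$ is the open set of points whose path under $\dot x=\nabla p(x)$ converges to $m_j$. We assume that the clusters have total probability one. Where $p>0$, the flow of $\nabla\log p$ has the same paths. The *core* of $\mathcal C_j$ is
$$
\mathcal C_j^\dagger=\{x\in\mathcal C_j:\ p(x)\ge\xi_j\},\qquad \xi_j=\sup_{\partial\mathcal C_j}p .
$$

Let $\mathsf c(x,y)$ be 1 if $x$ and $y$ share a cluster and 0 otherwise. An estimator $\hat{\mathsf c}$ based on an iid sample $X_1,\dots,X_n$ from $p$, with $n\ge2$, has risk
$$
R=\binom n2^{-1}\sum_{i<j}\mathbb P\big(\hat{\mathsf c}(X_i,X_j)\ne\mathsf c(X_i,X_j)\big).
$$

### 2.2 Well-Conditioned Densities

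Fix $\kappa>1$. Let $\mathcal F=\mathcal F_d$ be the set of positive $C^2$ densities $f$ on $\mathbb R^d$ such that
$$
-\kappa I\preceq\nabla^2\log f\preceq\kappa I,\qquad \mathrm{KL}(g\|f)\le\tfrac12\,\mathcal I(g\|f)\ \text{ for all } g .
$$
The second condition is the log-Sobolev inequality. It rules out bottlenecks and fixes the unit of length. The class contains every $f$ with $I\preceq-\nabla^2\log f\preceq\kappa I$, but its members need not be log-concave. It is closed under translations, rotations and products.

Put $\beta=2\kappa$ and $T=1/(4\kappa)$. Write $g_t=g*N(0,tI)$ and $s_t=\nabla\log f_t$. We use the following standard facts, in which $X\sim f\in\mathcal F$; see Bakry, Gentil and Ledoux (2014).

**(F1)** We have $\operatorname{Var}h(X)\le\mathbb E|\nabla h(X)|^2$. If $h$ is 1-Lipschitz, then $\mathbb Ee^{a(h(X)-\mathbb Eh(X))}\le e^{a^2/2}$ for all $a$. Also $W_2^2(g,f)\le2\,\mathrm{KL}(g\|f)$ (Otto and Villani, 2000).

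**(F2)** If $-\nabla^2\log\pi\succeq I/\sigma$, then $\mathrm{KL}(g\|\pi)\le\frac\sigma2\mathcal I(g\|\pi)$ and $\operatorname{Var}_\pi h\le\sigma\,\mathbb E_\pi|\nabla h|^2$.

**(F3)** We have $\mathrm{KL}(g\|f_t)\le\frac{1+t}2\mathcal I(g\|f_t)$. For $t\le T$ the score $s_t$ is $\beta$-Lipschitz. Indeed, $\nabla s_t(y)=t^{-2}\operatorname{Cov}(X\mid X+\sqrt tZ=y)-t^{-1}I$ with $Z\sim\phi$. By the Cramér–Rao and Brascamp–Lieb inequalities, this covariance lies between $(t^{-1}+\kappa)^{-1}I$ and $(t^{-1}-\kappa)^{-1}I$.

**(F4)** If $\mathrm{KL}(g\|f)<\infty$, then $\mathrm{KL}(g\|f)-\mathrm{KL}(g_t\|f_t)=\frac12\int_0^t\mathcal I(g_v\|f_v)\,dv$ (Verdú, 2010). With (F3), this gives $\mathrm{KL}(g_T\|f_T)\le\mathrm{KL}(g\|f)/(1+T)$. Joint convexity of KL gives $\mathrm{KL}(g_T\|f_T)\le W_2^2(g,f)/(2T)$.

Let $\mathcal F^\circ$ consist of the members of $\mathcal F$ whose mean has norm at most $2\sqrt d$. Since $s_t$ has mean zero under $f_t$,
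$$
|s_t(y)|\le\beta(|y|+4\sqrt d)\qquad\text{for } f\in\mathcal F^\circ,\ t\le T. \tag{1}
$$

### 2.3 Low Noise

(Low Noise Assumptions:) Let $M\ge1$. We write $p\in\mathcal P(w,M,\epsilon)$ if there are *envelopes* $f_1,\dots,f_K\in\mathcal F$ such that, for every $j$:

1. $P(\mathcal C_j)\ge w$.
2. $P(S\mid\mathcal C_j)\le M\,F_j(S)+\epsilon$ for every Borel set $S$.
3. $F_j(\mathcal C_j)\ge1-\epsilon$.

The envelopes and the number $K$ are unknown. Part 2 places no bound on the derivatives of $p$, and $M$ may be as large as a small power of $1/\epsilon$. Part 3 is the low noise condition proper. Azizyan et al. measure noise by the height of the density on the boundaries. We measure it by mass, which does not depend on the units.

For example, $\frac12N(\mu,I)+\frac12N(-\mu,I)$ with $|\mu|>1$ belongs to $\mathcal P(\frac12,1,e^{-|\mu|^2/2})$. So their Gaussian separation of order $\sqrt d$ corresponds to exponentially small noise.

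## 3. Estimated Clusters

The estimator finds a rough approximation to each envelope, and assigns a point to the approximation that is largest there. We first show that rough approximations are good enough. Then we build a finite list of them.

### 3.1 Stability

Let $\mathcal H_\tau h(y)=\mathbb Eh(y+\sqrt\tau Z)$ with $Z\sim\phi$.

**Lemma 1.** *Let $f\in\mathcal F$ and $t+\tau\le T$. Let $\pi_y$ be the law of $Y\sim f_t$ given $Y+\sqrt\tau Z=y$, and let $\nu_y=N(y+\tau s_{t+\tau}(y),\tau I)$. Then:*

1. *$-\nabla^2\log\pi_y\succeq I/(2\tau)$.*
2. *$\pi_y$ and $\nu_y$ have the same mean, and $W_2^2(\pi_y,\nu_y)\le2\beta^2\tau^3d$.*
3. *$|s_{t+\tau}(y)-\mathcal H_\tau s_t(y)|\le\beta\tau\big(|s_{t+\tau}(y)|+\sqrt{\beta d}\big)$.*

**Proof.** We have $\nabla\log\pi_y(x)=s_t(x)-(x-y)/\tau$ and $\beta\tau\le1/2$, which gives part 1. Differentiating the convolution gives $\int s_t\,d\pi_y=s_{t+\tau}(y)$. Since $\nabla\log\pi_y$ has mean zero under $\pi_y$, the two means agree.

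Next, $\nabla\log(\pi_y/\nu_y)=s_t-\int s_t\,d\pi_y$, so $\mathcal I(\pi_y\|\nu_y)\le2\tau\beta^2d$ by (F2). For the Gaussian $\nu_y$ we have $W_2^2\le2\tau\,\mathrm{KL}\le\tau^2\mathcal I$. This proves part 2. The left side of part 3 is at most $\beta W_2(\pi_y,N(y,\tau I))$, so part 3 follows from part 2. ∎

In general, a large KL divergence says nothing about overlap, and KL obeys no triangle inequality. On $\mathcal F$ both defects disappear.

**Lemma 2.** *There is a constant $A=A(\kappa)\ge2$ such that, for all $f,q,q'\in\mathcal F$:*

1. *$2B(f,q)\le\mathrm{KL}(f\|q)\le A\,B(f,q)$.*
2. *$B(q,q')\le A\,[B(q,f)+B(f,q')]$.*
3. *$F(q\le q')\le\exp\{A\,B(f,q)-B(q,q')/A\}$.*
4. *$\mathcal I(f\|q)\le A\,[td+B(f,q)/t]$ for $0<t\le T$.*

**Proof.** Let $u_t=\nabla\log(f_t/q_t)$, which is $2\beta$-Lipschitz for $t\le T$. Let $g$ be any density with $\mathrm{KL}(g\|f)<\infty$. It has a finite second moment, so $\mathrm{KL}(g\|q)<\infty$ as well. Define
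$$
D(g,f)^2=\int_0^T\mathcal I(g_t\|f_t)\,dt,\qquad N(g)^2=\int_0^T\!\!\int|u_t|^2g_t\,dx\,dt .
$$
By (F4), $D(g,f)^2$ lies between $\frac{2T}{1+T}\mathrm{KL}(g\|f)$ and $2\,\mathrm{KL}(g\|f)$, and likewise with $q$ in place of $f$. The triangle inequality in $L^2(g_t\,dx\,dt)$ gives $|D(g,q)-N(g)|\le D(g,f)$. Also $N(f)=D(f,q)$. Coupling $g$ with $f$ and using (F1),
$$
|N(g)-N(f)|\le2\beta\sqrt T\,W_2(g,f)\le C\,D(g,f).
$$
Hence $|D(g,q)-D(f,q)|\le C\,D(g,f)$, and so
$$
\mathrm{KL}(f\|q)\le C[\mathrm{KL}(g\|f)+\mathrm{KL}(g\|q)],\qquad
\mathrm{KL}(g\|q)\le C[\mathrm{KL}(g\|f)+\mathrm{KL}(f\|q)]. \tag{2}
$$

1\. The lower bound is Jensen's inequality. For the upper bound, take $g\propto\sqrt{fq}$ in the first inequality of (2). The bracket is then $2B(f,q)$.

2\. The second inequality of (2) gives $\mathrm{KL}(q\|q')\le C[\mathrm{KL}(q\|f)+\mathrm{KL}(f\|q')]$. Apply part 1.

3\. Let $S=\{q\le q'\}$, so that $Q(S)\le e^{-B(q,q')}$. We may assume $F(S)>0$. For $g=f1_S/F(S)$ we have $\mathrm{KL}(g\|f)=-\log F(S)$ and $\mathrm{KL}(g\|q)\ge-\log Q(S)\ge B(q,q')$. Apply the second inequality of (2) and part 1.

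4\. By (F4), some $v\in(0,t]$ has $\mathcal I(f_v\|q_v)\le2\,\mathrm{KL}(f\|q)/t$. Let $X\sim f$ and $Y=X+\sqrt vZ$. Integration by parts gives $\|\nabla\log f_v(Y)\|^2\le\beta d$. Part 3 of Lemma 1, applied to $f$ and to $q$, then gives
$$
\|u_v(Y)-\mathcal H_vu_0(Y)\|\le\beta v\,\|u_v(Y)\|+Cv\sqrt d .
$$
Since $u_0$ is Lipschitz, $\|\mathcal H_vu_0(Y)-u_0(X)\|\le C\sqrt{vd}$. Thus $\|u_0(X)\|\le2\|u_v(Y)\|+C\sqrt{td}$. Square and apply part 1. ∎

### 3.2 The Candidates

**Lemma 3.** *Let $\Xi$ have a density in $\mathcal F_D$ and let $\lambda>0$. There is an orthogonal projection $\Pi$ on the square integrable functions of $\Xi$, of rank at most $2(8e^2\kappa D)^\lambda$, such that every Lipschitz $h$ satisfies*
$$
\|(1-\Pi)h(\Xi)\|^2\le\lambda^{-1}\|\nabla h(\Xi)\|^2 .
$$

**Proof.** Let $f$ be the density, $\mu$ its mean, and $(\mathsf P_t)$ the semigroup generated by $\Delta+\nabla\log f\cdot\nabla$. Choose $t$ with $e^{2t}=8\kappa D$ and put $a=1+e^{2t}$. Hypercontractivity gives $\|\mathsf P_th\|_{L^a(f)}\le\|h\|_{L^2(f)}$. Since $\nabla^2\log f\preceq\kappa I$, the Harnack inequality of Wang (1997) gives
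$$
|\mathsf P_1h(x)|^a\le\mathsf P_1(|h|^a)(y)\,\exp\Big\{\frac{a\kappa|x-y|^2}{2(a-1)(1-e^{-2\kappa})}\Big\}.
$$
Apply this to $\mathsf P_th$, take logarithms, and average over $y\sim f$. By Jensen's inequality and (F1),
$$
|\mathsf P_{1+t}h(x)|^2\le\|h\|_{L^2(f)}^2\exp\Big\{\frac{|x-\mu|^2+D}{4D}\Big\}.
$$
For $b<1/2$, (F1) gives $\mathbb Ee^{b|\Xi-\mu|^2}=\mathbb Ee^{\sqrt{2b}\langle Z,\Xi-\mu\rangle}\le(1-2b)^{-D/2}$. So the exponential in the last display has mean at most 2. Therefore $\mathsf P_{1+t}$ has squared Hilbert–Schmidt norm at most 2.

It follows that the spectrum of the generator is discrete, with at most $2e^{2\lambda(1+t)}$ eigenvalues in $[-\lambda,0]$. Let $\Pi$ project onto the corresponding eigenfunctions. ∎

Fix an integer $1\le k\le d$ and put $\tau=T/k$. Call a random vector $Y\in\mathbb R^d$ *$\Gamma$-regular* if $\|Y\|\le\Gamma\sqrt d$ and $Y=\Psi(\Xi)$, where $\Psi$ is $\Gamma$-Lipschitz and $\Xi$ has a density in $\mathcal F_D$ for some $D\le\Gamma kd$.

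**Lemma 4.** *Let $Y$ be $\Gamma$-regular and let $0\le j\le k$. Then $\mathcal F^\circ$ can be partitioned into at most $\exp(d^{Ck})$ cells so that the scores of any $f,f'$ in the same cell satisfy*
$$
\|s_{j\tau}(Y)-s'_{j\tau}(Y)\|\le e_j:=C\big(2^{-j}\sqrt{d/k}+\sqrt d/k\big).
$$
*Here $C$ depends on $\kappa$ and $\Gamma$.*

**Proof.** Let $Z\sim\phi$ be independent of $\Xi$, and put $Y_i=Y+\sqrt{(j-i)\tau}\,Z$ for $0\le i\le j$. Each $Y_i$ is a $(\Gamma+1)$-Lipschitz function of $(\Xi,Z)$. Apply Lemma 3 to $(\Xi,Z)$ with $\lambda=4(\Gamma+1)^2/\tau$, and let $\Pi$ act on each coordinate. For Lipschitz $C^1$ maps $h:\mathbb R^d\to\mathbb R^d$ we get
$$
\|(1-\Pi)h(Y_i)\|^2\le\frac\tau4\,\mathbb E|\nabla h(Y_i)|_{\rm F}^2, \tag{3}
$$
where $|\cdot|_{\rm F}$ is the Frobenius norm.

By (1), the vectors $\Pi s_{i\tau}(Y_i)$ lie in a ball of radius $C\sqrt d$ in a space of dimension at most $d^{Ck}$. So we can partition $\mathcal F^\circ$ into $\exp(d^{Ck})$ cells such that, within a cell, each of these $j+1$ vectors varies by at most $\sqrt d/k$.

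Take $f,f'$ in one cell. Let $u_i=s_{i\tau}-s'_{i\tau}$ and $a_i=\|u_i(Y_i)\|$. Since $u_0$ is $2\beta$-Lipschitz, (3) gives $a_0\le C\sqrt{d/k}$. For $i\ge1$, Lemma 1 and (1) give
$$
\|u_i(Y_i)-\mathcal H_\tau u_{i-1}(Y_i)\|\le C\sqrt d/k .
$$
Gaussian integration by parts and Bessel's inequality give $|\nabla\mathcal H_\tau u|_{\rm F}^2\le\tau^{-1}\mathcal H_\tau(|u|^2)$. Also $\mathbb E\,\mathcal H_\tau(|u_{i-1}|^2)(Y_i)=a_{i-1}^2$. So (3) gives $\|(1-\Pi)\mathcal H_\tau u_{i-1}(Y_i)\|\le a_{i-1}/2$. Therefore $a_i\le a_{i-1}/2+C\sqrt d/k$. Iterate, and note that $Y_j=Y$. ∎

We will use twice that
$$
\tau\sum_{j=0}^ke_j^2+e_k^2\le Cd/k^2. \tag{4}
$$

**Theorem 5.** *There is a constant $C_1=C_1(\kappa)$ with the following property. For $1\le k\le d$, the class $\mathcal F^\circ$ can be partitioned into at most $\exp(d^{Ck})$ cells so that $\mathrm{KL}(f\|f')\le C_1d/k^2$ whenever $f,f'$ share a cell.*

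**Proof.** Let $\mathcal S\subset\mathcal F^\circ$ have $W_2$-diameter $\rho$, and fix $f^0\in\mathcal S$. Steps 1–3 split $\mathcal S$ into sets of about half this diameter.

1\. *A chain that moves $f^0$ towards $f$.* Given $f\in\mathcal S$, start from $U_0\sim f^0$. A round consists of one forward step, which adds $N(0,TI)$ noise, and then $k$ backward steps indexed by $j=k,\dots,1$. Backward step $j$ moves $y$ to a draw from the law $\pi_y$ of Lemma 1 with $t=(j-1)\tau$.

The backward steps carry $f_T$ to $f$. By (F4) and data processing, the KL divergence from $f$ is at most $\rho^2/(2T)$ after one round. Each further round shrinks it by a factor of at least $1+T$. By (F1) there is $J=J(\kappa)$ such that, after $J$ rounds, the law of the chain is within $\rho/4$ of $f$ in $W_2$.

Number the steps consecutively, and couple $\pi_y$ optimally with $\nu_y$. The two kinds of step become
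$$
U_{l+1}=U_l+\sqrt TZ_l,\qquad U_{l+1}=U_l+\tau s_{j\tau}(U_l)+\sqrt\tau Z_l+\zeta_l .
$$
Here $Z_l\sim\phi$ is independent of the past. By Lemma 1, $\zeta_l$ has mean zero given the past, and $\|\zeta_l\|^2\le C\tau^3d$.

2\. *A chain with a short description.* Put $Y_0=U_0$. At forward and backward steps respectively, let
$$
Y_{l+1}=Y_l+\sqrt TZ_l,\qquad Y_{l+1}=Y_l+\tau s^*_{j\tau}(Y_l)+\sqrt\tau Z_l .
$$
To define $s^*$, apply Lemma 4 to $Y_l$ and $j$, record the cell containing $f$, and take the score of a fixed representative of that cell. The law of $Y_l$ depends on $f$ only through the cells recorded earlier.

We check inductively that $Y_l$ is $\Gamma$-regular with $\Gamma$ depending only on $\kappa$. It is a function of $(U_0,Z_0,\dots,Z_{l-1})$, whose density is in $\mathcal F_D$ with $D\le Ckd$. The variances of the steps add up to at most $2JT$. So, by the Cauchy–Schwarz inequality, this function has Lipschitz constant at most $(1+\beta\tau)^{Jk}\sqrt{1+2JT}\le C$. A forward step adds $Td$ to $\|Y_l\|^2$. By (1), a backward step gives $\|Y_{l+1}\|^2\le(1+C\tau)\|Y_l\|^2+C\tau d$. Hence $\|Y_l\|\le C\sqrt d$.

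3\. *The chains stay close.* Let $\delta_l=\|U_l-Y_l\|$. Forward steps leave it unchanged. At a backward step $\zeta_l$ is orthogonal to the past, so
$$
\delta_{l+1}^2\le\big((1+\beta\tau)\delta_l+\tau e_j\big)^2+C\tau^3d\le(1+C\tau)\delta_l^2+2\tau e_j^2+C\tau^3d .
$$
By (4), the final $\delta_l$ is at most $C\sqrt d/k$. Thus $f$ is within $\rho/4+C\sqrt d/k$ of a law determined by its $Jk$ recorded cells. These cells split $\mathcal S$ into at most $\exp(d^{Ck})$ sets of diameter at most $\rho/2+C\sqrt d/k$.

The diameter of $\mathcal F^\circ$ is at most $5\sqrt d$. After $\lceil\log_2k\rceil$ repetitions we have at most $\exp(d^{Ck})$ sets of diameter at most $C\sqrt d/k$.

4\. *From $W_2$ to KL.* Take one of these sets and a member $f^0$ of it. Refine the set by the partitions of Lemma 4 for $Y\sim f^0_{j\tau}$ and $j=0,\dots,k$. Let $f,f'$ lie in one refined cell. Their scores are Lipschitz, so
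$$
\mathcal I(f_{j\tau}\|f'_{j\tau})^{1/2}\le e_j+2\beta W_2(f,f^0)\le Ce_j .
$$
By the chain rule, part 1 of Lemma 1 and (F2),
$$
\mathrm{KL}(f_t\|f_t')-\mathrm{KL}(f_{t+\tau}\|f'_{t+\tau})=\int\mathrm{KL}(\pi_y\|\pi'_y)f_{t+\tau}(y)\,dy\le\tau\,\mathcal I(f_t\|f'_t).
$$
Finally, $\mathrm{KL}(f_T\|f'_T)\le\mathcal I(f_T\|f'_T)$ by (F3). Sum over $t=0,\tau,\dots,T-\tau$ and use (4). ∎

### 3.3 The Estimator

Put
$$
b=\frac{\log(1/\epsilon)}{60A^7},\qquad k=\Big\lceil\sqrt{C_1d/b}\,\Big\rceil .
$$
Let $\mathcal N$ contain one density from each cell in Theorem 5. Split the data into two halves, and each half into two groups of size at least $\lfloor n/4\rfloor$.

> **Envelope Clustering**
>
> Carry out steps 1–4 for each half.
>
> 1. The candidates are the translates $q(\cdot-X_i)$, with $q\in\mathcal N$ and $X_i$ in the first group.
> 2. Call two candidates rivals if $B(q,q')\ge2A^2b$. Accept $q$ if, for every nonempty set $\mathcal T$ of at most $1/w$ rivals of $q$, the set $\{q>\max_{q'\in\mathcal T}q'\}$ contains at least a fraction $w/2$ of the second group.
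> 3. Keep a maximal set of accepted candidates with pairwise $B>6A^4b$.
> 4. Assign each point of the other half to the kept density that is largest at that point.
>
> Link any two kept densities with $B\le6A^4b$. The points assigned to one connected component form an estimated cluster. If a half accepts nothing, return a single cluster.

## 4. Bounding the Risk

### 4.1 The Risk Under Low Noise

**Theorem 6.** *Suppose that $e^{-d}\le\epsilon\le(w/2M)^C$ and*
$$
n\ge w^{-4}\,d^{\,C\sqrt{d/\log(1/\epsilon)}}.
$$
*Then the estimator has risk $R\le\epsilon^c$ for every $p\in\mathcal P(w,M,\epsilon)$.*

**Proof.** Taking $C$ large, we have $b\ge\max\{C_1,\log(8M/w)\}$. In particular $k\le d$ and $\epsilon\le w/8$. Since $\epsilon\ge e^{-d}$, we also have $k\le C\sqrt{d/\log(1/\epsilon)}$.

1\. *The envelopes are far apart.* Let $i\ne j$. The Cauchy–Schwarz inequality on $\mathcal C_i$ and on its complement gives $\int\sqrt{f_if_j}\le2\sqrt\epsilon$. Hence $B(f_i,f_j)\ge\frac13\log(1/\epsilon)=20A^7b$.

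2\. *A good event.* Consider one half of the data and let $m=\lfloor n/4\rfloor$. By (F1), a point of $\mathcal C_j$ is farther than $2\sqrt d$ from the mean of $f_j$ with conditional probability at most $Me^{-d/2}+\epsilon\le1/2$. If $X_i$ is within this distance, then $f_j(\cdot+X_i)\in\mathcal F^\circ$. So, except with probability $w^{-1}e^{-wm/2}$, each $j$ has a candidate $q_j^*$ with $B(f_j,q_j^*)\le b$.

There are at most $N=n\exp(d^{Ck})$ candidates, so at most $N^{1+1/w}$ sets are examined. By Hoeffding's inequality, all their empirical frequencies are within less than $w/4$ of their probabilities, except with probability $2N^{1+1/w}e^{-mw^2/8}$. By the condition on $n$, the two exceptional probabilities add up to at most $e^{-d}$. Assume that neither exception occurs.

3\. *The accepted candidates.* If $q'$ is a rival of $q_j^*$, then part 3 of Lemma 2 gives
$$
F_j(q_j^*\le q')\le e^{-Ab}\le w/(8M).
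$$
So every set examined for $q_j^*$ has probability at least $w(1-\epsilon-1/8)\ge3w/4$, and $q_j^*$ is accepted. Conversely, suppose that $q$ is a rival of all the $q_j^*$. There are at most $1/w$ of these, and
$$
P\big(q>\max_jq_j^*\big)\le\sum_jP(\mathcal C_j)\,P(q_j^*\le q\mid\mathcal C_j)\le w/8+\epsilon\le w/4 .
$$
So $q$ is rejected. By part 2 of Lemma 2, each accepted $q$ therefore has $B(q,f_j)\le3A^3b$ for some $j$. We say that $q$ has type $j$.

4\. *The kept candidates.* By part 2 of Lemma 2, two densities of the same type have $B\le6A^4b$. If $q$ and $q'$ have different types, then
$$
20A^7b\le A\big[3A^3b+A\big(B(q,q')+3A^3b\big)\big],
$$
so $B(q,q')\ge17A^5b$. Thus the type is unique, and exactly one density $\hat q_j$ of each type is kept. When both halves are good, the links join exactly the densities of equal type.

5\. *The assignments.* For $i\ne j$, part 3 of Lemma 2 gives $F_j(\hat q_j\le\hat q_i)\le e^{-14b}$. A point of the other half is independent of the $\hat q_j$. So it receives the wrong type with probability at most $Me^{-14b}/w+\epsilon\le2e^{-13b}$. Hence $R\le4e^{-13b}+2e^{-d}\le e^{-b}$. ∎

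**Remark:** The classes shrink as $\epsilon$ decreases, so the case $\epsilon=e^{-d}$ covers all smaller noise levels. When $\epsilon$ is exponentially small, $\hat q_j$ may be at KL divergence of order $d$ from $f_j$. The argument never produces a useful density estimate.

### 4.2 The Cluster Cores

The noise level is defined through the flow, which is hard to inspect. We now show that mass in the cores forces it to be exponentially small.

**Theorem 7.** *There are constants $\delta,c_0>0$, depending only on $\kappa$, such that the following holds for large $d$. Let $p=\sum_iw_if_i$ be Morse, with $f_i\in\mathcal F$ and $w_i\ge e^{-\delta d}$. Let $f$ be one of the components and let $\mathcal C$ be a cluster. Then*
$$
F(\mathcal C^\dagger)\ge e^{-\delta d}\quad\text{implies}\quad F(\mathcal C)\ge1-e^{-c_0d}.
$$

**Proof.** Let $\ell_i=\log(f_i/f)$ and $B_i=B(f,f_i)$. Each $\nabla\ell_i$ is $\beta$-Lipschitz. Part 4 of Lemma 2, with a small constant $t$, gives
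$$
\mathbb E_f|\nabla\ell_i|\le\sqrt d/100+C_2\sqrt{B_i}
$$
for some $C_2=C_2(\kappa)$. Put $\eta=(100C_2)^{-2}$. Call $i$ *near* if $B_i\le\eta d$, and *far* otherwise.

1\. *Typical points.* Let $\mathcal G$ be the set on which
$$
|\nabla\log f|\ge\frac{\sqrt d}2,\qquad|\nabla\ell_i|\le\frac{\sqrt d}{50}+C_2\sqrt{B_i}\ \text{ for all } i,\qquad\ell_i\le-B_i\ \text{ for all far } i .
$$
For $X\sim f$ we have $d=-\mathbb E\langle X-\mathbb EX,\nabla\log f(X)\rangle\le\sqrt d\,\|\nabla\log f(X)\|$. The variance of $|\nabla\log f(X)|$ is at most $\kappa^2$, so its mean is at least $\sqrt{d-\kappa^2}$. By (F1), each condition of the first two kinds fails with probability at most $e^{-cd}$.

Since $\mathbb E_fe^{\ell_i/2}=e^{-B_i}$, each condition of the third kind fails with probability at most $e^{-B_i/2}$. There are at most $e^{\delta d}$ components. So $F(\mathcal G)\ge1-e^{-cd}$ for all sufficiently small $\delta$.

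2\. *The flow is almost straight near a typical point.* Let $x'\in\mathcal G$ and $v=\nabla\log f(x')$. We claim that, for a small constant $\rho=\rho(\kappa)\le1$,
$$
|\nabla\log p(y)-v|\le|v|/10\qquad\text{whenever }|y-x'|\le\rho\sqrt d. \tag{5}
$$
To see this, write
$$
\nabla\log p(y)=\nabla\log f(y)+\sum_i\frac{w_if_i(y)}{p(y)}\nabla\ell_i(y).
$$
The first term is within $\kappa\rho\sqrt d$ of $v$. The near terms contribute at most $(0.03+\beta\rho)\sqrt d$.

For far $i$, we have $|\nabla\ell_i|\le C\sqrt{B_i}$ on the ball. So $\ell_i(y)\le-B_i+C\rho\sqrt{dB_i}\le-B_i/2$ if $\rho$ is small. The far terms then contribute at most $\sum_{i\ \rm far}w_ie^{\delta d-B_i/2}C\sqrt{B_i}$, which is at most 1 if $\delta\le\eta/4$ and $d$ is large. For small $\rho$ the total error is at most $\sqrt d/20$. This proves (5).

3\. *Neighbors of a typical core point are in the cluster.* Let $x'\in\mathcal G\cap\mathcal C^\dagger$ and $|x-x'|\le\rho\sqrt d/10$. Run the flow of $\nabla\log p$ from $x$ for time $t=\rho\sqrt d/(2|v|)$. By (5), it stays in the ball and ends at a point $y$ with $|y-x'-tv|\le0.3\,t|v|$.

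By (5) again, $\langle\nabla\log p,y-x'\rangle>0$ on the segment from $x'$ to $y$. So $p>p(x')\ge\sup_{\partial\mathcal C}p$ on this segment, apart from the point $x'\in\mathcal C$. The segment therefore misses $\partial\mathcal C$. Hence $y\in\mathcal C$, and so $x\in\mathcal C$.

4\. *Almost every point is such a neighbor.* Let $h$ be the distance to $\mathcal G\cap\mathcal C^\dagger$. For small $\delta$ we have $F(h=0)\ge e^{-2\delta d}$. So (F1) gives $\mathbb E_fh\le2\sqrt{\delta d}\le\rho\sqrt d/20$. Using (F1) again, $F(h>\rho\sqrt d/10)\le e^{-\rho^2d/800}$. ∎

**Corollary 8.** *Let $d$ be large. Let $p=\sum_{j=1}^Kw_jf_j$ be a Morse density with $K$ modes, where $f_j\in\mathcal F$ and $w_j\ge w\ge e^{-cd}$. Suppose that every core has $P(\mathcal C_j^\dagger)\ge e^{-cd}$. If $n\ge w^{-4}d^{C}$, then the estimator, tuned using only $\kappa$ and $w$, has risk $R\le e^{-cd}$.*

**Proof.** Each core has mass at least $e^{-cd}$ under some component. By Theorem 7, that component gives the cluster mass at least $1-e^{-c_0d}$. Distinct clusters get distinct components, so we can relabel to make $F_j(\mathcal C_j)\ge1-e^{-c_0d}$ for all $j$.

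Then $P(\mathcal C_j)\ge w_j/2$ and $P(S\cap\mathcal C_j)\le w_jF_j(S)+e^{-c_0d}$. If $c$ is small, it follows that $p\in\mathcal P(w/2,2,e^{-c_0d/2})$ and that Theorem 6 applies. ∎

**Remark:** The bound covers all points, including those outside the cores. The entire sample is clustered correctly with probability at least $1-n^2e^{-cd}$.

## 5. Lower Bounds

### 5.1 Densities With Two Modes

A mixture whose labels are hard to find does not by itself give a lower bound, since its basins may be unrelated to its labels. We modify the density in a region that the sample never visits, so that the flow sorts the points by label.

Write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$, $r=|z|/\sqrt d$ and $u=z/|z|$. Fix smooth functions $\chi,\alpha$ with values in $[0,1]$. Let $\chi=0$ on $[0,\frac18]$ and $\chi=1$ on $[\frac14,\infty)$. Let $\alpha=1$ on $[0,\frac12]$ and $\alpha=0$ on $[\frac34,\infty)$.

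Let $\theta=\theta(\kappa)>0$ be small and let $2/\theta\le\Delta\le\theta\sqrt d/2$. Call a smooth odd function $\omega$ on $\mathbb R^{d-1}$ *admissible* if its value, its gradient and the operator norm of its Hessian are bounded by $\theta d$ on the unit sphere. Define
$$
h(t)=\theta\Delta^2\tanh(t/\Delta),\qquad\psi(x)=\chi(r)\,\omega(u)+\alpha(r)\,h(t),
$$
$$
f_\pm=\phi\,e^{\pm\psi}/\mathcal Z,\qquad p=\tfrac12(f_++f_-)=\phi\cosh(\psi)/\mathcal Z .
$$
Since $\psi$ is odd, both components have the same normalizing constant $\mathcal Z\ge1$, and $f_-(x)=f_+(-x)$.

The chain rule gives $|\psi|=O(\theta d)$, $|\nabla\psi|=O(\theta\sqrt d)$ and $\|\nabla^2\psi\|_{\rm op}=O(\theta)$, with absolute implied constants. Also $\Phi(r<3/4)$ is exponentially small. So we can choose $\theta$ such that
$$
|\nabla\psi|\le\sqrt d/10,\qquad\int_{r<3/4}\phi\,e^{|\psi|}\le e^{-cd}, \tag{6}
$$
and such that one fixed dilation makes $I\preceq-\nabla^2\log f_\pm\preceq\kappa I$. A dilation does not change the clustering problem, so we leave it implicit and regard $f_\pm$ as members of $\mathcal F$.

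**Lemma 9.** *Let $\omega$ be admissible. Then:*

1. *$p$ is Morse, with two modes $(\pm t^*,0)$, a saddle at the origin, and no other critical point. Its clusters satisfy $\mathcal C_-=-\mathcal C_+$.*
2. *$\mathcal C_+$ contains $\mathcal A=\{r\ge3/4,\ \omega(u)\ge\Delta^2/4,\ |t|\le\theta\Delta/20\}$.*
3. *Suppose $\mathcal Z\ge e^{\Delta^2/2}/2$, and let $\epsilon=5e^{-\theta^2\Delta^2/800}$. Then $F_+(\mathcal A)\ge1-\epsilon$ and $p\in\mathcal P(\frac12,1,\epsilon)$.*

**Proof.** The flow of $\nabla\log p$ is $\dot x=-x+\tanh(\psi)\nabla\psi$. The vector $\nabla_z[\omega(u)]$ is orthogonal to $z$. So, along the flow,
$$
|\dot r+r|\le\tfrac1{10},\qquad\dot\omega=\tanh(\psi)\,\chi(r)\,\big|\nabla_z[\omega(u)]\big|^2,\qquad\dot t=-t+\tanh(\psi)\,\alpha(r)\,h'(t). \tag{7}
$$

1\. By (7), every path enters the region $r<1/8$ and stays there. In this region $\psi=h(t)$, so
$$
\dot z=-z,\qquad\dot t=t(\varphi(t)-1),\qquad\varphi(t)=h'(t)\,\frac{\tanh h(t)}t .
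$$
For $t>0$, the factor $h'$ is positive with negative derivative. The other factor is positive and non-increasing, because $\tanh\circ\,h$ is concave. So $\varphi'<0$ there. Moreover $\varphi$ is even, $\varphi(0)=\theta^2\Delta^2>1$ and $\varphi(\infty)=0$. This gives the three critical points and their non-degeneracy. A path lies in $\mathcal C_+$ exactly when it has $t>0$ on reaching this region.

2\. Start in $\mathcal A$. As long as $\psi\ge0$, (7) shows that $\omega$ does not decrease and that $\dot t\ge-t$. So $t\ge-\theta\Delta/20$, and $t$ stays positive once it is positive. While $r\ge1/4$, these bounds give $\psi\ge\Delta^2/4-\theta^2\Delta^2/20\ge1$. By continuity, they all persist until $r=1/4$.

The path takes time at least $0.4$ to go from $r=1/2$ to $r=1/4$. During this time $\alpha=1$, so $\dot t\ge\theta\Delta/2$ whenever $t\le0$. Thus $t>0$ when $r=1/4$. From then on $\omega>0$ and $t>0$ keep $\psi$ positive, so $t$ remains positive.

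3\. On $\{r\ge3/4\}$ we have $\psi=\omega(u)$. Conditionally on this set, $t$ is standard Gaussian. So
$$
F_+(\mathcal A^c)\le e^{-cd}+e^{\Delta^2/4}/\mathcal Z+2e^{-\theta^2\Delta^2/800}\le\epsilon ,
$$
where we used that the constant $c$ in (6) stays bounded below as $\theta$ decreases. By symmetry $P(\mathcal C_\pm)=1/2$. Finally, $P(S\mid\mathcal C_+)\le F_+(S)+F_-(\mathcal C_+)\le F_+(S)+\epsilon$, and likewise for $\mathcal C_-$. ∎

### 5.2 Small Samples

We now choose $\omega$ at random. Let $k$ be odd. Let $H$ be the centered Gaussian homogeneous polynomial on $\mathbb R^{d-1}$ with $\mathbb EH(u)H(v)=\langle u,v\rangle^k$. We would like to take $\omega=\Delta H$, but we must first repair $H$ at the rare points where it is too curved.

**Lemma 10.** *Suppose $k\le c\sqrt d/\Delta$. There are a set of good unit vectors and an admissible $\omega$, both determined by $H$, such that $|\omega-\Delta H|\le e^{-d}$ on the good set. Each fixed unit vector is good with probability at least $1-e^{-d}$.*

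**Proof.** Let $G(x)=H(x/|x|)$, and let $L_u$ be the first order Taylor polynomial of $G$ at $u$. Put $\Lambda=C_3k\sqrt d$, with $C_3$ a large absolute constant. Call $u$ good if $|G(u)|\le\Lambda$, $|\nabla G(u)|\le\Lambda$ and
$$
|G(x)-L_u(x)|\le\Lambda|x-u|^2\qquad\text{for all }x\ne0 .
$$

1\. *A fixed $u$ is usually good.* Write a unit vector as $v=u\cos\vartheta+e\sin\vartheta$, with $0\le\vartheta\le\pi$ and $e$ a unit vector orthogonal to $u$. Comparing covariances shows that we may write
$$
H(v)=\sum_{j=0}^k\binom kj^{1/2}\cos^{k-j}\!\vartheta\,\sin^j\!\vartheta\;H_j(e),
$$
where the $H_j$ are independent with covariances $\langle e,e'\rangle^j$. We have $\mathbb E(H_j(e)-H_j(e'))^2\le j|e-e'|^2$, so the Sudakov–Fernique inequality gives $\mathbb E\sup H_j\le\sqrt{jd}$. By Gaussian concentration, with probability at least $1-e^{-d}$ we have $\sup|H_j|\le4\sqrt{d\max(j,1)}$ for all $j$.

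On this event $|G(u)|\le4\sqrt d$ and $|\nabla G(u)|\le4\sqrt{kd}$. Let $N$ be binomial with parameters $k$ and $\sin^2\vartheta$. Since $L_u(v)=H_0+\sqrt k\sin\vartheta\,H_1(e)$,
$$
\frac{|H(v)-L_u(v)|}{4\sqrt d}\le(1-\cos^k\vartheta)+\sqrt k\sin\vartheta\,(1-\cos^{k-1}\vartheta)+\sum_{j\ge2}\sqrt{j\,\mathbb P(N=j)} .
$$
Let $\delta=|v-u|$. Then $\sin\vartheta\le\delta$ and $1-\cos^m\vartheta\le\min(2,m\delta^2/2)\le\sqrt m\,\delta$. So the first two terms are each at most $k\delta^2$.

For the sum, put $a=k\sin^2\vartheta\le k\delta^2$. By the Cauchy–Schwarz inequality, the terms with $j\le a$ contribute at most $(\sum_{j\le a}j)^{1/2}\le a$. The others contribute at most
$$
\Big(\sum_{j>\max(a,1)}j^{-2}\Big)^{1/2}\big(\mathbb E[N^31_{N\ge2}]\big)^{1/2}\le C\Big(\frac{a^3+4a^2}{1+a}\Big)^{1/2}\le Ca .
$$

For general $x\ne0$, let $v=x/|x|$. Then $|v-u|\le2|x-u|$. Since $\nabla G(u)\perp u$,
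$$
|L_u(x)-L_u(v)|=\big||x|-1\big|\,|\langle\nabla G(u),v-u\rangle|\le2|\nabla G(u)|\,|x-u|^2 .
$$
So $u$ is good on this event.

2\. *Extension.* If no point is good, take $\omega=0$. Otherwise, for good $u,u'$ and all $x$,
$$
|L_u(x)-L_{u'}(x)|\le\Lambda\big(|x-u|^2+|x-u'|^2\big).
$$
The extension theorem of Le Gruyer (2009) states that, under this condition, some function on the whole space has a $2\Lambda$-Lipschitz gradient and has first order Taylor polynomial $L_u$ at every good $u$. Its value and gradient are at most $C\Lambda$ on the ball of radius 2.

Multiply this function by $\Delta$ and mollify it slightly. Approximate the result in $C^2$ on the unit ball by a polynomial with rational coefficients, and take the odd part. The good set is symmetric and $H$ is odd, so we obtain $|\omega-\Delta H|\le e^{-d}$ on the good set. Since $C\Lambda\Delta\le\theta d$, the function $\omega$ is admissible. Choosing the first suitable polynomial in a fixed enumeration makes $\omega$ a measurable function of $H$. ∎

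**Theorem 11.** *Let $e^{-cd}\le\epsilon\le c$ and*
$$
n\le d^{\,c\sqrt{d/\log(1/\epsilon)}}.
$$
*Then every estimator has risk at least $0.49$ at some $p\in\mathcal P(\frac12,1,\epsilon)$. This $p$ can be taken to have exactly two modes and to be an equal mixture of two strongly log-concave members of $\mathcal F$.*

**Proof.** Define $\Delta$ by $\epsilon=5e^{-\theta^2\Delta^2/800}$, and let $k$ be the largest odd integer allowed in Lemma 10. If $c$ is small, then $\Delta$ is in the required range, $d$ is large, and $17\le k\le\sqrt d$. Put $\gamma=d^{-k/16}$. It suffices to treat $n\le\gamma^{-1/8}$.

1\. *Correlations are tiny.* Let $\rho$ be the inner product of two independent uniform unit vectors, so that $\mathbb P(|\rho|>a)\le2e^{-(d-1)a^2/2}$. Since $\Delta^2\le d/10$,
$$
\Delta^2|\rho|^k\le\gamma\ \text{ if }|\rho|\le d^{-1/8},\qquad\mathbb E\big[e^{\Delta^2\rho^2}1\{|\rho|>d^{-1/8}\}\big]\le Ce^{-cd^{3/4}}\le\gamma. \tag{8}
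$$

2\. *The normalizing constant.* Let $V(u)=e^{\Delta H(u)-\Delta^2/2}$. Its average over the sphere has mean 1 and variance $\mathbb Ee^{\Delta^2\rho^k}-1\le3\gamma$. Define
$$
\underline f(x)=\phi(x)\,V(u)\,1\{r\ge3/4,\ u\text{ is good}\}.
$$
By the Cauchy–Schwarz inequality, $\mathbb E[V(u)1\{u\text{ is not good}\}]\le e^{(\Delta^2-d)/2}$. Hence $\mathbb E|\int\underline f-1|\le C\sqrt\gamma$.

Let $\mathcal E$ be the event that $|\int\underline f-1|\le\gamma^{1/4}$ and that the points which are not good fill at most a fraction $e^{-d/2}$ of the sphere. By Markov's inequality, $\mathbb P(\mathcal E^c)\le C\gamma^{1/4}$. On $\mathcal E$, Lemma 10, (6) and $|\psi|=O(\theta d)$ give $\int|\phi e^{\psi-\Delta^2/2}-\underline f|\le\gamma$. Therefore
$$
|\mathcal Ze^{-\Delta^2/2}-1|\le2\gamma^{1/4},\qquad\int|f_+-\underline f|\le3\gamma^{1/4}. \tag{9}
$$
In particular, $p\in\mathcal P(\frac12,1,\epsilon)$ on $\mathcal E$, by Lemma 9.

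3\. *A sample from $f_+$ looks Gaussian.* Let $\bar F=\mathbb E[F_+^{\otimes n}\mid\mathcal E]$. Let $\mathcal O$ be the set of samples whose directions satisfy $|\langle u_i,u_j\rangle|\le d^{-1/8}$ for all $i<j$. On $\mathcal O$, by (8),
$$
\mathbb E\prod_i\underline f(x_i)\le\exp\Big(\Delta^2\sum_{i<j}\langle u_i,u_j\rangle^k\Big)\prod_i\phi(x_i)\le e^{n^2\gamma}\prod_i\phi(x_i).
$$
Off $\mathcal O$, take a union bound over the offending pair. On $\mathcal E$ the other $n-2$ factors integrate to at most $(1+\gamma^{1/4})^n\le C$. So (8) gives $\mathbb E[1_{\mathcal E}\int_{\mathcal O^c}\underline f^{\otimes n}]\le Cn^2\gamma$.

By (9), $f_+^{\otimes n}$ and $\underline f^{\otimes n}$ differ by at most $Cn\gamma^{1/4}$ in $L^1$ on $\mathcal E$. Altogether, $\bar F(S)\le\Phi^{\otimes n}(S)+C\gamma^{1/8}$ for every $S$. Thus the total variation distance is at most $C\gamma^{1/8}$.

4\. *The risk.* Draw $H$ conditionally on $\mathcal E$. A sample from $p$ can be written as $X_i=\sigma_iW_i$, with $W_i\sim f_+$ and independent fair signs $\sigma_i$. Except with probability $2\epsilon$, we have $\mathsf c(X_i,X_j)=1\{\sigma_i=\sigma_j\}$.

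If the $W_i$ were standard Gaussian, the signs would be independent of the data. Any guess of $1\{\sigma_i=\sigma_j\}$ would then fail with probability $1/2$. So the average risk is at least $1/2-C\gamma^{1/8}-2\epsilon\ge0.49$. ∎

**Remark:** Take $\epsilon$ to be a small constant. Step 3 shows that $d^{c\sqrt d}$ observations cannot distinguish $f_+$ from $\phi$, although $F_+(\mathcal A)\ge1-\epsilon$ and $\Phi(\mathcal A)\le1/2$. Both are one-cluster densities with no noise. So density estimation in our model needs $d^{c\sqrt d}$ observations at every noise level, in agreement with the total variation result cited in Section 1.

### 5.3 Beyond the Noise Level

The paths to the modes leave the region where the data lie. For this reason, further observations are of limited help until there are exponentially many.

**Theorem 12.** *Let $d$ be large and $n\le e^{cd}$.*

1. *If $e^{-cd}\le\epsilon\le c$, then every estimator has risk at least $\epsilon^C$ at some $p\in\mathcal P(\frac12,1,\epsilon)$.*
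2. *Every estimator has risk at least $0.49$ at some Morse density with two modes that is an equal mixture of two strongly log-concave members of $\mathcal F$, and is within $e^{-cd}$ of one fixed Gaussian in total variation.*

**Proof.** 1. Take $\Delta$ as in Theorem 11, and let $\omega(u)=2\Delta\sqrt d\,u_1=2\Delta z_1/r$. This is admissible. Comparing $\cosh\omega$ with $\cosh(\Delta z_1)$ on $\{3/4\le r\le2\}$ gives $\mathcal Z\ge e^{\Delta^2/2}/2$. Comparing it with $\cosh(8\Delta z_1/3)$ on $\{r\ge3/4\}$, and using (6), gives $\mathcal Z\le2e^{4\Delta^2}$. So Lemma 9 applies. Let
$$
\mathcal B=\{3/4\le r\le2,\ t\ge1,\ |\omega(u)|\le e^{-1300\Delta^2}\}.
$$
Then $P(\mathcal B)\ge\Phi(\mathcal B)/\mathcal Z\ge e^{-C\Delta^2}$.

We claim that $\mathcal B\subset\mathcal C_+$. By (7), a path from $\mathcal B$ reaches $r=1/8$ within time 5. Until then $|\nabla_z[\omega(u)]|\le16\Delta$. Write $\omega^-=\max(-\omega,0)$. While $t\ge0$ we have $\tanh\psi\ge-\omega^-$, so
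$$
\dot\omega\ge-256\Delta^2\omega^-,\qquad\dot t\ge-t-\theta\Delta\,\omega^- .
$$
Hence $\omega^-\le e^{-20\Delta^2}$ and $t\ge e^{-5}-\theta\Delta e^{-20\Delta^2}>0$ throughout. This proves the claim.

Now let $p'(t,z)=p(-t,z)$, which is in the same class and equals $p$ on $\{r\ge3/4\}$. The reflection fixes $\mathcal A\subset\mathcal C_+$, and it maps $\mathcal B$ to $-\mathcal B\subset\mathcal C_-$. So a pair in $\mathcal A\times\mathcal B$ shares a cluster under $p$ but not under $p'$. The two risks therefore add up to at least
$$
P(\mathcal A)\,P(\mathcal B)\,P(r\ge3/4)^{n-2}\ge e^{-C\Delta^2}\ge2\epsilon^{C}.
$$

2\. Take $\omega=0$ and $\Delta=2/\theta$. The hyperplane $t=0$ is invariant under the flow, so the clusters are the two half-spaces. By (6), $p$ is within $e^{-cd}$ of $\phi$ in total variation.

Apply a uniformly random rotation to $p$. After decreasing $c$ in the bound on $n$, we may replace the sample by a Gaussian sample independent of the rotation, at an exponentially small cost. Given this sample, two points at angle $\vartheta$ are separated with probability $\vartheta/\pi$. As $d\to\infty$, the angle between two Gaussian points tends to $\pi/2$ in probability. So the average risk is at least $0.49$ for large $d$. ∎

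## 6. Conclusion

For well-conditioned clusters, the noise level decides whether mode clustering escapes the curse of dimensionality. The sample size is polynomial when the noise is exponentially small, and it rises to $d^{\Theta(\sqrt d)}$ when the noise is a small constant. With no control on the noise it is at least exponential. For mixtures with as many modes as components, heavy cores put the problem in the first regime.

Three questions remain. The first is whether a fast algorithm can match Theorem 6. The second is the dependence on $\kappa$: the constants in our upper bound grow quickly with $\kappa$, and we have not tried to match them. The third is the exact power of $\epsilon$ in the minimax risk.
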